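# Sharp repetition thresholds for weak convergence of the triangular hybrid iteration in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{T_i\}_{i\ge1}$ be nonexpansive self-mappings of a real Hilbert space with a common fixed point. Deng's hybrid iteration applies them in the order $1;\,1,2;\,1,2,3;\dots$. We ask how many times $N_m$ the sweep $1,\dots,m$ must be repeated, before $T_{m+1}$ is admitted, to guarantee weak convergence. Suppose that the mappings are affine, and that the weights stay away from $0$ and $1$ and do not change between repetitions. Then $\inf_m N_m/m^p>0$ is sufficient, where $p=3$ in general, $p=2$ if the linear parts are self-adjoint, and $p=3/2$ if they also differ from the identity by rank at most one, as in Kaczmarz's method. Each condition is necessary among sequences $\{N_m\}$ that vary by a bounded factor on the intervals $[m,2m]$. For projections onto half-spaces, no sequence $\{N_m\}$ is sufficient. In particular, the weak convergence theorem published for $N_m=1$ is false.

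**Mathematics Subject Classification:** 47H09; 47J25; 65J10.

## 1 Introduction

Let $H$ be a real Hilbert space. Let $T_1,T_2,\dots:H\to H$ be nonexpansive, that is, $1$-Lipschitzian, and suppose that their set $F$ of common fixed points is nonempty. A hybrid iteration has the form
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(T_{i(n)}x_n-\lambda_{n+1}\mu A(T_{i(n)}x_n)\big),\qquad n\ge1. \tag{1.1}$$
Throughout, $A:H\to H$ is Lipschitzian, $\mu>0$, $\{\lambda_n\}\subset[0,1)$ is summable, and $\alpha_n\in[a,1-a]$ for some $a>0$. If $\alpha_n=1/2$, $\lambda_n=0$ and $T_i=2P_i-I$ for metric projections $P_i$, then (1.1) is the method of successive projections.

Wang [1] introduced this scheme for one mapping, and Wang et al. [2] treated finitely many mappings in cyclic order. For infinitely many mappings a different order is needed. In the case of projections, the following results are known.

**Theorem 1.1** (Browder [3]). *Successive projections onto countably many closed convex sets with a common point converge weakly to a common point if every index recurs with bounded gaps. The bound may depend on the index.*

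**Theorem 1.2** (Eskandari and Moslehian [4]). *For closed subspaces, it is enough that every index occurs infinitely often and all but finitely many recur with bounded gaps.*

Theorem 1.2 extends the theorem of Amemiya and Ando [5] on finitely many subspaces. Borodin and Kopecká [6] obtained convergence theorems and counterexamples for infinite families when the order is chosen according to the distances from the current iterate to the sets.

Deng [7] proposed the triangular order $1;\,1,2;\,1,2,3;\dots$, in which no index has bounded gaps. He asserted that $\|x_n-T_ix_n\|\to0$ for each $i$ and that $\{x_n\}$ converges weakly. Both assertions turn out to be false (Remark 3.6). This raises the question whether admitting the mappings more slowly repairs the method, and if so, how slowly.

A *schedule* is a sequence $\{N_m\}$ of positive integers. It determines the order $\{i(n)\}$ whose $m$th *epoch* consists of $N_m$ copies of the *sweep* $1,2,\dots,m$. Deng's order is the case $N_m=1$. For every schedule, every index has unbounded gaps, so Theorems 1.1 and 1.2 do not apply.

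We call a schedule *regular* if there is $C_0$ such that $C_0^{-1}\le N_{m'}/N_m\le C_0$ whenever $m\le m'\le2m$. We call the weights *stationary* if $\alpha_n$ depends only on $i(n)$ and on the epoch containing $n$. Constant weights are an example. For regular schedules and stationary weights we answer the question completely:

| Class of mappings | Weak convergence is guaranteed exactly when |
|---|---|
| $\mathcal C_{3/2}$: self-adjoint linear contractions with $\operatorname{rank}(I-T)\le1$ | $\inf N_m/m^{3/2}>0$ |
| $\mathcal C_2$: self-adjoint linear contractions | $\inf N_m/m^{2}>0$ |
| $\mathcal C_3$: linear contractions | $\inf N_m/m^{3}>0$ |
| all nonexpansive mappings | never |

Here a contraction is an operator of norm at most one. The sufficiency statements (Theorem 3.2) and the last row (Theorem 3.5) do not need regularity. The counterexamples for the first, second and last rows are successive projections onto hyperplanes, subspaces and half-spaces, respectively. Thus enough repetition always works for linear equations, while no schedule works for all systems of linear inequalities.

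The proofs use several known ideas. Identity (3.4) is related to the sector estimates for products of projections; see Badea and Seifert [8]. Lemma 2.2 is a case of Matsaev's weak-type estimate for triangular truncation; see [9]. We also use Sz.-Nagy's isometric dilation and the determinant formula of linear prediction. Turning a vector almost without loss by many projections is a standard device in counterexamples such as [10, 11], and Lemma 2.4 uses the Pancharatnam–Berry geometric phase. The additional difficulty here is that the order is prescribed: once a mapping has been admitted, it acts in every later sweep.

## 2 Preliminaries

We write $u\otimes u$ for the operator $x\mapsto\langle x,u\rangle u$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. We regard $\mathbb C^d$ as a real Hilbert space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle_{\mathbb C}$. The constant $C$ may change from line to line.

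If $U=\alpha I+(1-\alpha)T$ with $T\in\mathcal C_3$ and $\alpha\in[a,1-a]$, then expanding $\|Ux\|^2$ gives
$$a\|x-Ux\|^2\le\|x\|^2-\|Ux\|^2. \tag{2.1}$$

**Lemma 2.1.** *If $E$ is self-adjoint and $0\le E\le I$, then*
$$\|(I-E)x-v\|^2\le\|x-v\|^2+\langle Ev,v\rangle .$$

*Proof.* The row operator $[(I-E)^{1/2},\,E^{1/2}]$ has norm one. Apply it to the pair $\big((I-E)^{1/2}(x-v),\,-E^{1/2}v\big)$. ∎

**Lemma 2.2.** *Let $G$ be a real symmetric positive semidefinite $m\times m$ matrix with diagonal entries at most $2$, and let $\Lambda$ be its strictly lower triangular part. Then $\|(I+\Lambda)\xi\|\le2\sqrt m\,\|\xi\|$ on a subspace of codimension at most $8\sqrt m$.*

*Proof.* Let $G_0$ be the diagonal of $G$ and put $J=\Lambda-\Lambda^*$, so that $2\Lambda+G_0=G+J$. Set $t=m^{-1/2}$ and $Z_s=I+tJ+stG$ for $0\le s\le1$. Both $Z_s$ and $Z_s^{-1}$ have positive definite symmetric part. Hence $\det Z_s>0$ and
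$$\frac{d}{ds}\log\det Z_s=t\operatorname{tr}(Z_s^{-1}G)\ge0.$$
Since $Z_1$ is triangular,
$$\det(I+t^2J^*J)^{1/2}=\det Z_0\le\det Z_1\le(1+2t)^m\le e^{2\sqrt m}.$$
Thus $J$ has at most $4\sqrt m/\log2\le6\sqrt m$ singular values exceeding $\sqrt m$. As $\operatorname{tr}G\le2m$, the matrix $G$ has at most $2\sqrt m$ of them. On the orthogonal complement of the corresponding right singular vectors, $I+\Lambda=(I-G_0/2)+(G+J)/2$ has norm at most $1+\sqrt m$. ∎

The next three lemmas are used in the counterexamples. There all hyperplanes pass through the origin, and a mapping defined on a subspace is extended by the identity on its orthogonal complement.

**Lemma 2.3.** *Let $z,b$ be orthonormal, let $M$ be a positive multiple of $4$, and put $\eta=1-\cos^M(2\pi/M)\le2\pi^2/M$. There are $M$ projections onto hyperplanes, with normals in $\operatorname{span}\{z,b\}$, whose product sends each $x\perp b$ to $(I-\eta\,z\otimes z)x$. After the first $M/4$ of them, the $b$-coordinate is $(1-\eta)^{1/4}\langle x,z\rangle$.*

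*Proof.* In the plane of $z$ and $b$, project successively onto the lines through $\cos(2\pi s/M)z+\sin(2\pi s/M)b$ for $s=1,\dots,M$. ∎

We call these projections the *loop at $z$*.

**Lemma 2.4.** *Let $p\in\{3/2,2,3\}$. Let $W$ be an orthogonal operator on a space $B$ of dimension $2d$, with $\|W-I\|\le\theta\le1$, and let $B'$ be a second copy of $B$. Let $M$ be a positive integer, with $M\ge2d$ if $p=3/2$. Put*
$$\kappa=\theta d/M\quad(p=3/2),\qquad\kappa=\theta/M\quad(p=2),\qquad\kappa=\theta^2/M\quad(p=3). \tag{2.2}$$
*There are at most $M$ operators $(I+T)/2$ on $B\oplus B'$, with $T\in\mathcal C_p$, whose product restricts to a contraction $\widetilde W:B\to B$ satisfying $\|\widetilde W-W\|\le C\kappa$, where $C$ is absolute. They are orthogonal projections if $p=2$, and projections onto hyperplanes if $p=3/2$.*

*Proof.* The space $B$ is an orthogonal sum of $d$ planes, each of which can be identified with $\mathbb C$ so that $W$ multiplies it by $e^{\mathrm i\varphi}$ for some $0\le\varphi\le2\theta$.

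For $p=3$, let $T$ multiply each plane by $e^{2\mathrm i\varphi/M}$. Then $((I+T)/2)^M$ multiplies it by $\cos^M(\varphi/M)e^{\mathrm i\varphi}$. The error is at most $\varphi^2/(2M)$.

For the other cases, identify a plane together with its copy in $B'$ with $\mathbb C^2$. Put $\xi=(1,0)$, $q=\varphi/(2\pi)$ and $h=2\pi/r$, where $r$ is a positive integer. Choose a unitary $\Omega$ with eigenvalues $1,e^{\mathrm ih}$ such that
$$\langle\Omega\xi,\xi\rangle_{\mathbb C}=1-q+qe^{\mathrm ih}.$$
Since $\Omega^r=I$, projecting successively onto the complex lines through $\Omega^{-1}\xi,\dots,\Omega^{-r}\xi$ multiplies $\xi$ by $(1-q+qe^{\mathrm ih})^r$. Taylor's formula gives $|1-q+qe^{\mathrm ih}-e^{\mathrm iqh}|\le qh^2$. Hence the multiplier is within $rqh^2=2\pi\varphi/r$ of $e^{\mathrm i\varphi}$.

For $p=2$, take $r=M$ and form direct sums over the planes. For $p=3/2$, take $r=\lfloor M/(2d)\rfloor$ and treat the planes one after another, writing each projection of real codimension two as a product of two hyperplane projections. ∎

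The last lemma shows how one additional projection can set a fixed vector in motion.

**Lemma 2.5.** *Let $X=K\oplus\mathbb Rw$ with $\|w\|=1$, and let $Q$ be the projection onto $K$. Let $V$ be orthogonal on $K$ with $\|V-I\|\le\omega$, let $u\in K$ be a unit vector, and let $0<\varepsilon<1$. Put*
$$e=\sqrt{1-\varepsilon^2}\,u-\varepsilon w,\qquad\theta=2\omega/\varepsilon. \tag{2.3}$$
*Then $\|e-u\|\le2\varepsilon$, and there is an orthogonal operator $W$ on $X$ such that:*

1. *$We=e$ and $\|W-I\|\le\theta$;*
2. *$QW=(I-E)V$ on $K$, where $E\ge0$ has rank at most one and $\|E\|\le\theta^2$;*
3. *$\langle Wx,w\rangle\le0$ whenever $x\in K$ and $\langle Vx,Vu-u\rangle\ge0$.*

*Proof.* The bound on $\|e-u\|$ is immediate. Put
$$h=\sqrt{1-\varepsilon^2}\,(Vu-u)+2\varepsilon w,\qquad \nu=h/\|h\|,\qquad W=(I-2\nu\otimes\nu)\big(V\oplus(-1)\big).$$
The operator $V\oplus(-1)$ sends $e$ to the unit vector $e+h$, and the reflection sends this back to $e$.

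We have $\|Q\nu\|\le\omega/(2\varepsilon)$. The product of the reflections in $\nu^\perp$ and $w^\perp$ is a rotation at distance $2\|Q\nu\|$ from $I$. Hence $\|W-I\|\le\omega/\varepsilon+\omega\le\theta$.

Finally, $Wx=Vx-2\langle Vx,\nu\rangle\nu$ for $x\in K$. This gives (3), and it gives (2) with $E=2Q\nu\otimes Q\nu$. ∎

## 3 Main results

The first lemma says that if the norm barely decreases during a long epoch, then every sweep of that epoch has small diameter.

**Lemma 3.1.** *Let $p\in\{3/2,2,3\}$ and $c>0$. For $1\le i\le m$ let $U_i=\alpha_iI+(1-\alpha_i)T_i$, with $T_i\in\mathcal C_p$ and $\alpha_i\in[a,1-a]$. Let $N\ge\max\{m,cm^p\}$ and $\|y\|\le1$. Put*
$$S=U_m\cdots U_1,\qquad y_t=S^ty,\qquad\Delta=(\|y_0\|^2-\|y_N\|^2)^{1/2}.$$
*Then, with $C$ depending only on $a$ and $c$,*
$$\|U_i\cdots U_1y_t-y_t\|\le C(\Delta+1/m)^{1/2}\qquad(0\le t<N,\ 1\le i\le m). \tag{3.1}$$

*Proof.* The function $\mathcal E(x)=\max_{i\le m}\|U_i\cdots U_1x-x\|$ is a seminorm, and $\mathcal E(x)\le2\|x\|$. By (2.1) and the Cauchy–Schwarz inequality,
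$$\sum_{t<N}\mathcal E(y_t)^2\le m\Delta^2/a. \tag{3.2}$$

*Step 1: the orbit is nearly of dimension $O(N/m)$.* Define $Y:\mathbb R^N\to H$ by $Y\xi=\sum_{t=0}^{N-1}\xi_ty_t$. We claim that there is a subspace $\mathcal V\subset\mathbb R^N$ with
$$\operatorname{codim}\mathcal V\le CN/m,\qquad\|Y|_{\mathcal V}\|_2^2\le CN\Delta^2. \tag{3.3}$$

Divide $\{0,\dots,N-1\}$ into $\lceil N/m\rceil$ intervals of length at most $m$. Let $\mathcal V_0$ consist of the vectors with sum zero on each interval, and put $(\Gamma\xi)_t=\sum_{s\le t}\xi_s$. For $\xi\in\mathcal V_0$ we have $\|\Gamma\xi\|\le m\|\xi\|$, and summation by parts gives
$$Y\xi=(I-S)Y\Gamma\xi.$$
By (3.2), $\|Y|_{\mathcal V_0}\|_2^2\le m^3\Delta^2/a$. This proves (3.3) for $p=3$.

For $p\le2$, write $I-U_i=C_i^*C_i$ with $\|C_i\|^2\le2$. The operator $C_i$ takes values in $H$ if $p=2$, and in $\mathbb R$ if $p=3/2$. Put
$$Dx=(C_iU_{i-1}\cdots U_1x)_{i=1}^m.$$
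Since $I+U_i\ge2aI$, we have $I-U_i^2\ge2aC_i^*C_i$. Thus $2a\|Dx\|^2\le\|x\|^2-\|Sx\|^2$, and so $\|DY\|_2^2\le\Delta^2/(2a)$.

Let $\Lambda$ be the strictly lower triangular part of the matrix $(C_iC_j^*)$. Telescoping gives $x-U_i\cdots U_1x=\sum_{j\le i}C_j^*(Dx)_j$. It follows that $(C_ix)_i=(I+\Lambda)Dx$, and therefore
$$\langle(I-S)x,x'\rangle=\langle Dx,(I+\Lambda)Dx'\rangle\qquad(x,x'\in H). \tag{3.4}$$

The operator $I+\Lambda$ has norm at most $2m^{p-1}$ on a subspace $\mathcal Z$ of codimension at most $CN/m$. Indeed, for $p=2$ the whole space works, because each block has norm at most $2$. For $p=3/2$, use Lemma 2.2 and $\sqrt m\le N/(cm)$.

Let $\mathcal V=\{\xi\in\mathcal V_0:DY\xi\in\mathcal Z\}$. For $\xi\in\mathcal V$, (3.4) gives
$$\|Y\xi\|^2=\langle(I-S)Y\Gamma\xi,Y\xi\rangle\le2m^{p-1}\|DY\Gamma\xi\|\,\|DY\xi\|.$$
Summing over an orthonormal basis of $\mathcal V$ yields $\|Y|_{\mathcal V}\|_2^2\le2m^p\|DY\|_2^2\le m^p\Delta^2/a$. This proves (3.3).

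*Step 2: each $y_t$ can be predicted from the others with small coefficients.* Put $D_S=(I-S^*S)^{1/2}$ and
$$\hat y_t=(y_t,D_Sy_{t-1},\dots,D_Sy_0,0,\dots)\in\ell^2(H).$$
These vectors form an orbit of the isometry $(x,h_1,h_2,\dots)\mapsto(Sx,D_Sx,h_1,\dots)$. Hence $\|\hat y_t\|\le1$, and $\langle\hat y_t,\hat y_s\rangle$ depends only on $|t-s|$.

Define $\hat Y\xi=\sum_{t<N}\xi_t\hat y_t$. For $t<N$, the coordinates of $\hat y_t$ after the first have total norm at most $\Delta$. Therefore (3.3) also holds for $\hat Y$.

Put
$$\sigma=\max\{\Delta,1/m\}\le1,\qquad\zeta=m\sigma^2,\qquad\Theta=I+\zeta^{-1}\hat Y^*\hat Y.$$
Apply Hadamard's inequality to $\Theta$ in an orthonormal basis adapted to $\mathcal V^\perp\oplus\mathcal V$. Using $\log(1+x)\le\sqrt x$ on the first part and $\log(1+x)\le x$ on the second, we obtain
$$\log\det\Theta\le\Big(\frac{N\operatorname{codim}\mathcal V}{\zeta}\Big)^{1/2}+\frac{CN\Delta^2}{\zeta}\le\frac{CN}{m\sigma}.$$
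On the other hand, taking successive Schur complements gives $\det\Theta=\prod_{n=0}^{N-1}(1+\ell_n)$, where
$$\ell_n=\min_{c_1,\dots,c_n}\Big\{\sum_{s=1}^nc_s^2+\zeta^{-1}\Big\|\hat y_n-\sum_{s=1}^nc_s\hat y_{n-s}\Big\|^2\Big\}.$$
Thus $\log(1+\ell_n)\le C/(m\sigma)$ for some $n\le(N-1)/2$. As $m\sigma\ge1$, this implies $\ell_n\le C/(m\sigma)$. The minimizing coefficients satisfy
$$\sum_sc_s^2\le\frac C{m\sigma},\qquad\Big\|\hat y_n-\sum_sc_s\hat y_{n-s}\Big\|^2\le C\sigma.$$

The last norm is unchanged by shifting or reversing time. Taking first coordinates, we conclude that $y_t$ is within $C\sqrt\sigma$ of $\sum_sc_sy_{t-s}$ if $n\le t<N$, and of $\sum_sc_sy_{t+s}$ if $0\le t<n$. All these indices lie in $[0,N-1]$. Hence (3.2) gives
$$\mathcal E(y_t)\le\Big(\frac C{m\sigma}\Big)^{1/2}\Big(\frac{m\Delta^2}a\Big)^{1/2}+C\sqrt\sigma\le C\sqrt\sigma.\qquad∎$$

**Theorem 3.2.** *Let $p\in\{3/2,2,3\}$. Let $T_1,T_2,\dots$ be affine mappings with linear parts in $\mathcal C_p$ and with $F\ne\emptyset$. Suppose that the weights are stationary and $\inf_mN_m/m^p>0$. Then the sequence (1.1) satisfies $\|x_n-T_ix_n\|\to0$ for every $i$ and converges weakly to a point of $F$. If all $\lambda_n=0$, the limit is the projection $P_Fx_1$.*

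*Proof.* After a translation we may assume that $0\in F$, so that the $T_i$ are linear. Write (1.1) as
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{i(n)}x_n+r_n,$$
where $\|r_n\|\le C\lambda_{n+1}(1+\|x_n\|)$. Then $1+\|x_{n+1}\|\le(1+C\lambda_{n+1})(1+\|x_n\|)$. Hence $\{x_n\}$ is bounded and $\sum\|r_n\|<\infty$. Since $\|x_{n+1}\|\le\|x_n\|+\|r_n\|$, the norms $\|x_n\|$ converge.

In epoch $m$, compare the iterates with the unperturbed iterates started from the first point of that epoch. Their distance is at most the sum of the $\|r_n\|$ over the epoch, which tends to zero. So the loss of squared norm of the unperturbed iterates during epoch $m$ tends to zero. By stationarity, Lemma 3.1 applies for large $m$, after a fixed rescaling. It shows that the diameters of the sweeps of $\{x_n\}$, endpoints included, tend to zero.

Fix $i$. For large $n$, the sweep containing step $n$ contains a step $n'$ with $i(n')=i$. Therefore
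$$\|x_n-T_ix_n\|\le2\|x_n-x_{n'}\|+a^{-1}\big(\|x_{n'+1}-x_{n'}\|+\|r_{n'}\|\big)\to0.$$
Consequently every weak cluster point lies in $F$.

A linear contraction and its adjoint have the same fixed points, so $P_Fx_{n+1}=P_Fx_n+P_Fr_n$. Every weak cluster point therefore equals $P_Fx_1+\sum_nP_Fr_n$. ∎

We turn to sharpness. The counterexample consists of *stages*, each of which carries a unit vector $e$ approximately to a unit vector $f\perp e$. A stage is defined from the following data.

- Take integers $1\le d\le L$ and $0<\varepsilon<1$. Put $\tau=L/d$ and $\theta=4\pi/(\varepsilon\tau)$, and assume $\theta\le1$.
- On $K=\mathbb C^d$ put
$$V=\operatorname{diag}\big(e^{2\pi\mathrm i(k+1/4)/L}\big)_{k=0}^{d-1},\qquad u=d^{-1/2}(1,\dots,1),\qquad v_t=V^tu.$$
Then $\|V-I\|\le2\pi/\tau$.
- Take a space $B\perp e$ of dimension $2d$. Identify $X=\mathbb Re\oplus B$ isometrically with $K\oplus\mathbb Rw$ so that (2.3) holds, and let $Q,W,E$ be given by Lemma 2.5.
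- Take a multiple $M$ of $4$, with $M\ge2d$ if $p=3/2$. Apply Lemma 2.4 to $W|_B$ to obtain $\widetilde W$ and $\kappa$. Thus $\widetilde We=e$.

Put $f=v_L=\mathrm iu$. This vector is orthogonal to $u$ and $w$, so $f\in B$. By orthogonality of characters, summation over any $L$ consecutive integers gives
$$\sum_t|\langle v_t,y\rangle_{\mathbb C}|^2=\tau\|y\|^2\qquad(y\in K). \tag{3.5}$$

If $d\ge2$, then (3.5) gives $0\le t_0<L$ with $|\langle v_{t_0},u\rangle_{\mathbb C}|^2\le1/2$. Hence there is a unit vector $z\in K$, orthogonal to $u$ and $f$, such that
$$\langle v_{t_0},z\rangle\ge2^{-1/2}. \tag{3.6}$$
Note that $z\in B$. In a stage *with a loop* we require $d\ge2$ and put $Z=I-\eta\,z\otimes z$, with $\eta$ from Lemma 2.3. In a stage without a loop we put $\eta=0$ and $Z=I$.

**Lemma 3.3.** *Let $0\le\gamma\le1$ and define $\Phi=Q\widetilde WZ(I-\gamma\,e\otimes e)$ on $X$. Put*
$$\rho=\varepsilon+\sqrt{\tau(\gamma+\eta+\theta^2)}+L(\kappa+\gamma\theta),\qquad\gamma'=1-\langle\Phi f,f\rangle.$$
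*Then, with an absolute constant $C$,*
$$\|\Phi^te-v_t\|\le C\rho\quad(0\le t\le L),\qquad0\le\gamma'\le C(\kappa+\theta^2). \tag{3.7}$$

*Proof.* Put $Z_0=I-\gamma(1-\varepsilon^2)u\otimes u$. For $x\in K$,
$$(I-\gamma\,e\otimes e)x=Z_0x+\gamma\varepsilon\langle x,e\rangle w.$$
Also $Zw=w$ and $\|QWw\|\le\theta$. Hence the contractions $\Phi|_K$ and $\Phi_0=(I-E)VZZ_0$ of $K$ differ in norm by at most $C\kappa+\gamma\theta$.

Three applications of Lemma 2.1 give, for $x\in K$,
$$\|\Phi_0x-v_{t+1}\|^2\le\|x-v_t\|^2+\gamma\langle v_t,u\rangle^2+\eta\langle v_t,z\rangle^2+\langle Ev_{t+1},v_{t+1}\rangle.$$
Summing and using (3.5), we get $\|\Phi_0^tu-v_t\|^2\le\tau(\gamma+\eta+\theta^2)$ for $t\le L$. Together with $\|e-u\|\le2\varepsilon$, this proves the first estimate.

Since $f\in K$ is orthogonal to $e$ and fixed by $Z$, we have $\langle\Phi f,f\rangle=\langle\widetilde Wf,f\rangle$. The second estimate follows from $1-\langle Wf,f\rangle=\|Wf-f\|^2/2\le\theta^2/2$. ∎

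**Theorem 3.4.** *Let $p\in\{3/2,2,3\}$, and let $\{N_m\}$ be a regular schedule with $\inf_mN_m/m^p=0$. There are $T_i\in\mathcal C_p$ on $\ell^2$ and a starting point such that the sequence (1.1), with $\alpha_n=1/2$ and $\lambda_n=0$, does not converge weakly and satisfies $\limsup\|x_n-T_1x_n\|\ge1$. The operators $U_i=(I+T_i)/2$ can be chosen to be orthogonal projections if $p=2$, and projections onto hyperplanes if $p=3/2$.*

*Proof.* *Step 1: joining the stages.* We use stages $j=1,2,\dots$, whose parameters are chosen in Step 2. Take
$$H=\mathbb Rb\oplus\mathbb Re_0\oplus\bigoplus_{j\ge1}(B_j\oplus B_j'),\qquad H_j=\mathbb Re_0\oplus B_1\oplus\dots\oplus B_j,$$
where $b,e_0$ are unit vectors, and start at $x_1=e_0$. Stage $j$ has $e=e_{j-1}$, $B=B_j$ and $\gamma=\gamma_{j-1}$, where $\gamma_0=0$. It defines $e_j=f$ and $\gamma_j=\gamma'$. It contributes the following members of the sequence $\{U_i\}$.

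- A *block* of at most $2M$ consecutive operators. This consists of the loop at $z$, if the stage has one, followed by the operators of Lemma 2.4. All loops use the same vector $b$.
- The projection $Q_j$ onto $w_j^\perp$, at an index $s_j$ after the block.
- The projection $R_j$ onto $g_j^\perp$, at an index $s_j'>s_j$, where $g_j=\Phi_je_j-(1-\gamma_j)e_j$. If $g_j=0$, we project onto $b^\perp$ instead.

The blocks occur in the order of their stages. We require $s_j'\le s_{j+1}$ and put
$$L_j=\sum_{s_j\le m<s_j'}N_m,\qquad L_j'=\sum_{s_j'\le m<s_{j+1}}N_m.$$
Thus stage $j$ *lasts* $s_j'-s_j$ epochs and is followed by a *pause* of $s_{j+1}-s_j'$ epochs.

We allow $s_j'=s_{j+1}$ only when $p=3$. The operator at that index is then $Q_{j+1}R_j$. It is an orthogonal projection, because $g_j\in H_j\ominus\mathbb Re_j$ is orthogonal to $w_{j+1}\in\mathbb Re_j\oplus B_{j+1}$. At index $1$ and at all unused indices we put the projection onto $b^\perp$.

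On the closed span of the $H_j$, the product $G_j$ of the $j$th block acts as $\widetilde W_jZ_j$ on $B_j$ and as the identity on the complement of $B_j$. On this space it therefore commutes with $G_l,Q_l,R_l$ for $l<j$. Moreover, each operator in a later block fixes $H_j$ pointwise. Put $S_0=I$ and $S_j=R_jQ_jG_jS_{j-1}$. It follows that a sweep of epoch $m$ acts on $H_j$ as
$$Q_jG_jS_{j-1}\quad(s_j\le m<s_j'),\qquad S_j\quad(s_j'\le m<s_{j+1}).$$

We claim that $S_je_j=(1-\gamma_j)e_j$. Suppose this holds for $j-1$. Since $S_{j-1}$ is the identity on $B_j$, the operator $Q_jG_jS_{j-1}$ equals $\Phi_j$ on $\mathbb Re_{j-1}\oplus B_j$. Hence $S_je_j=R_j\Phi_je_j=(1-\gamma_j)e_j$, as claimed.

So Lemma 3.3 describes the sweeps of stage $j$, and the following pause moves $e_j$ by at most $\gamma_jL_j'$. Before epoch $s_1$ the iterate stays at $e_0$. As all operators are nonexpansive, errors add. After $t\le L_j$ sweeps of any stage $j$, the iterate is therefore within
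$$\mathcal R=C\sum_{l\ge1}(\rho_l+\gamma_lL_l') \tag{3.8}$$
of the vector $v_t$ of that stage.

Suppose that $\mathcal R\le1/10$ and that infinitely many stages have loops, with $M\to\infty$. In such a stage, apply a sweep to $v_{t_0}$. The operators preceding its block give a vector orthogonal to $b$ with the same $B_j$-component. By (3.6) and Lemma 2.3, the $b$-coordinate after a quarter of the loop is at least $3/5$ when $M$ is large. Hence $\langle x_n,b\rangle\ge1/2$ infinitely often. But $\langle x_n,b\rangle=0$ after every application of $U_1$, and $\|x_n-T_1x_n\|=2|\langle x_n,b\rangle|$. The theorem then follows.

*Step 2: choosing the parameters.* We group the stages into *scales* $M=20^k$, $k\ge k_0$, with $k_0$ large. A scale has at most five stages, all using this value of $M$. Their blocks occupy disjoint intervals in $[M,11M)$. The first stage starts at index $12M$. Each stage lasts at most $M$ epochs, and pauses within a scale last at most one epoch. Thus all indices used by the scale lie in $[M,20M)$.

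Write $N=N_M$. Constants in $\lesssim$ and $\asymp$ depend only on the regularity constant. In particular, $N_m\asymp N$ for $M/20\le m\le240M$.

We shall ensure that the last stage of every scale has
$$\gamma'\le M^{-3/2}/N. \tag{3.9}$$
Then the pause between two scales contributes $O(M^{-1/2})$ to (3.8), and each scale begins with $\gamma\lesssim M^{-3/2}/N$.

Call a stage *simple* if it has no loop, $d=1$, $\varepsilon=M^{-1/8}$ and $L\gtrsim M$. For such a stage $\theta\lesssim M^{1/8}/L$ and $\kappa\le\theta/M$. If $\gamma L\le1$, Lemma 3.3 gives
$$\rho\lesssim M^{-1/8}+\sqrt{\gamma L},\qquad\gamma'\lesssim M^{-3/4}/L. \tag{3.10}$$

An *ordinary scale* consists of one simple stage lasting $M$ epochs. Here $L\asymp MN$. By (3.10), the scale contributes $O(M^{-1/8})$ to (3.8), and (3.9) holds for large $M$.

By regularity and the hypothesis, there is an infinite set of scales along which $N/M^p\to0$. The *special scales* will be chosen from this set. Put
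$$N^*=M+N=o(M^p),\qquad h=\lceil M/N\rceil\le M.$$
A stage lasting $h$ epochs has $L\asymp N^*$. Fix a small $\delta>0$. Below, $o(1)$ refers to $M\to\infty$ along this set with $\delta$ fixed. A special scale consists of the following stages.

(a) *A stage with a loop.* It lasts $h$ epochs and has $\varepsilon=\delta$ and $d=\lceil L/(\delta M)\rceil$. For small $\delta$ and large $M$,
$$2\le d\le L,\qquad\tau\asymp\delta M,\qquad\theta=O_\delta(1/M).$$
If $p=3/2$, then $d=o(M)$, so Lemma 2.4 applies. By (2.2), $\kappa$ is $O_\delta(N^*/M^3)$, $O_\delta(M^{-2})$ or $O_\delta(M^{-3})$ according as $p=3/2$, $2$ or $3$. In each case $N^*\kappa=o(1)$; this is where the three exponents arise. Since $\tau\eta\lesssim\delta$ and $\gamma L\lesssim M^{-1/2}$, we get
$$\rho\lesssim\sqrt\delta+o(1).$$
If $p\le2$, then (3.7) also gives $\gamma'N^*=o(1)$. If $p=3$, it gives $\gamma'=O_\delta(M^{-2})$.

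(b) *An extra stage, only if $p=3$.* It follows (a) without a pause and lasts $h$ epochs. It has no loop, $\varepsilon=M^{-1/8}$ and $d=\lceil L/M^{7/4}\rceil$. Then $\tau\asymp\min\{L,M^{7/4}\}$ and $M\lesssim L\lesssim M^3$. Therefore
$$L\theta^2\lesssim M^{1/4}\big(L^{-1}+LM^{-7/2}\big)\lesssim M^{-1/4},$$
$$\tau\gamma=O_\delta(M^{-1/4}),\qquad L\gamma\theta\lesssim\gamma M^{1/8}d=O_\delta(M^{-5/8}).$$
As $\kappa\le\theta^2$, we obtain $\rho=o(1)$ and $\gamma'N^*=o(1)$.

(c) *Three simple stages.* They last $h$, $\min\{M,h\lceil\sqrt M\rceil\}$ and $M$ epochs, and each is preceded by a pause of one epoch. The first has $\gamma L=o(1)$ by (a) or (b). From one to the next, $L$ grows by a factor $O(\sqrt M)$. By (3.10), the other two therefore have $\gamma L=O(M^{-1/4})$. Each preceding pause costs $O(\gamma N)=O(\gamma L)$. So these stages and pauses contribute $o(1)$ to (3.8). The last stage has $L\asymp MN$, so (3.9) holds for large $M$.

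In all these stages $\theta\le1$ and $\gamma'\le1$ when $M$ is large. A special scale thus contributes at most $C\sqrt\delta+o(1)$ to (3.8), uniformly over the incoming values of $\gamma$ allowed by (3.9).

Choose $k_0$ so large that the ordinary scales contribute at most $1/20$ in total. Choose small $\delta_l>0$ with $2C\sum_l\sqrt{\delta_l}\le1/20$. Finally, choose increasing special scales, the $l$th so large that its contribution with $\delta=\delta_l$ is at most $2C\sqrt{\delta_l}$. Make all other scales ordinary. Then $\mathcal R\le1/10$, as required. ∎

With half-spaces, a stage can end at a vector fixed by every operator admitted so far. The length of the following pause is then irrelevant.

**Theorem 3.5.** *For every schedule $\{N_m\}$ there are projections $U_i$ onto closed half-spaces of $\ell^2$, all containing $0$, and a starting point such that $x_{n+1}=U_{i(n)}x_n$ does not converge weakly. This is (1.1) with $T_i=2U_i-I$, $\alpha_n=1/2$ and $\lambda_n=0$. Moreover, $\limsup\|x_n-T_1x_n\|\ge1$.*

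*Proof.* Let $H$ be the orthogonal sum of the lines through orthonormal vectors $b,a_0,a_1,\dots$ and of planes $B_j,B_j'$ for $j\ge1$. Let $U_1$ project onto $\{x:\langle x,b\rangle\le0\}$, and put $x_1=\sqrt2\,a_0$. Define
$$e_j=(a_{j-1}-a_j)/\sqrt2,\qquad c_j=(a_{j-1}+a_j)/\sqrt2.$$
Stage $j$ will carry $c_j+e_j=\sqrt2\,a_{j-1}$ approximately to $c_j-e_j=\sqrt2\,a_j$. Its parameters are $\varepsilon\in(0,1)$, an even integer $L$ with $\theta=2\pi/(\varepsilon L)\le1$, and a multiple $M$ of $4$.

Identify $\mathbb Re_j\oplus B_j$ with $\mathbb C\oplus\mathbb Rw_j$ so that (2.3) holds with $e=e_j$ and $u=1$. Apply Lemma 2.5 with $V=e^{\mathrm i\pi/L}$. Put $v_t=V^tu$ and $z=v_{L/2}\in B_j$.

The block of stage $j$ consists of the loop at $z$, followed by the hyperplane projections of Lemma 2.4 for $W|_B$, where $B=B_j$. Replace each hyperplane projection by the projections onto its two closed half-spaces; their product is the original projection. Immediately after the block, at index $s_j$, put the projection $P_j$ onto $\{x:\langle x,w_j\rangle\ge0\}$. Follow it with $L-1$ copies of $U_1$, and then begin the next block. In this way, the first $L$ sweeps from epoch $s_j$ on involve no later stage.

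All operators of earlier stages fix $c_j+v$ for every unit vector $v\in\mathbb Re_j\oplus B_j$. For the earlier blocks, and for $P_l$ with $l\le j-2$, this follows from orthogonality. For $P_{j-1}$ it follows from
$$\langle c_j+v,w_{j-1}\rangle=\tfrac12\varepsilon_{j-1}\big(1+\langle v,e_j\rangle\big)\ge0.$$
Also $\langle c_j-e_j,w_j\rangle=\varepsilon>0$, and all block operators fix $\sqrt2\,a_j$. Hence $\sqrt2\,a_j$ is fixed by every $U_i$ with $i<s_{j+1}$. This also holds for $j=0$.

For $0\le t<L$,
$$\langle Vv_t,Vu-u\rangle=\cos\frac{\pi t}L-\cos\frac{\pi(t+1)}L\ge0.$$
By Lemma 2.5, $P_jWv_t=QWv_t=(I-E)v_{t+1}$. Moreover, $\|\widetilde WZ-W\|\le C/M$, where $Z=I-\eta\,z\otimes z$. Each of the $L$ sweeps therefore sends $c_j+v_t$ to within $\theta^2+C/M$ of $c_j+v_{t+1}$.

The points $c_j+v_0$ and $c_j+v_L$ are within $2\varepsilon$ of $\sqrt2\,a_{j-1}$ and $\sqrt2\,a_j$, respectively. After these $L$ sweeps, the distance to $\sqrt2\,a_j$ cannot increase until epoch $s_{j+1}$ begins. So the total accumulated error is at most
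$$\sum_j\Big(4\varepsilon_j+\frac{4\pi^2}{\varepsilon_j^2L_j}+\frac{CL_j}{M_j}\Big).$$
Choose $\varepsilon_j$, then $L_j$, then $M_j$ so that this sum is at most $1/10$.

Since $\langle c_j+v_{L/2},z\rangle=1$, Lemma 2.3 shows that $\langle x_n,b\rangle\ge1/2$ at some step of every sufficiently late stage. At that step $\|x_n-T_1x_n\|\ge1$. On the other hand, $\langle x_n,b\rangle\le0$ after each application of $U_1$. Hence $\{x_n\}$ does not converge weakly. ∎

**Remark 3.6.** With $N_m=1$, either of Theorems 3.4 and 3.5 disproves Lemma 3.1(2) and Theorem 3.3 of [7]. The gap occurs in formula (3.17) there. The substitution $n=N(k,i)+i$ covers only the steps at which $T_i$ is applied, so the argument gives $\|x_n-T_ix_n\|\to0$ only along that subsequence. Theorem 3.2 restores both conclusions for affine mappings in Hilbert space, given enough repetitions. Its proof uses the stationarity of the weights, and we make no claim for weights that change between repetitions.

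**Example 3.7.** Let $N_m=\lceil m^s\rceil$ with $s\ge0$. This schedule is regular. Apply successive projections in $\ell^2$ to a countable family of sets with a common point.

- For hyperplanes (Kaczmarz's method), weak convergence holds for all families and starting points exactly when $s\ge3/2$.
- For closed affine subspaces, it holds for all families and starting points exactly when $s\ge2$.
- For half-spaces, it can fail for every $s$.

When the stated condition holds in the first two cases, the limit is the common point nearest to $x_1$. The number of sets admitted during the first $n$ steps is of order $n^{1/(s+2)}$. Among these schedules, the fastest rate of admission that guarantees weak convergence is therefore $n^{2/7}$ for hyperplanes and $n^{1/4}$ for affine subspaces.

## References

1. Wang, L: An iteration method for nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. 2007, Article ID 28619 (2007)
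2. Wang, L, Chen, YJ, Du, RC: Hybrid iteration method for common fixed points of a finite family of nonexpansive mappings in Banach spaces. Math. Probl. Eng. 2009, Article ID 678519 (2009)
3. Browder, FE: Convergence theorems for sequences of nonlinear operators in Banach spaces. Math. Z. 100, 201–225 (1967)
4. Eskandari, R, Moslehian, MS: Convergence of random products of projections under infinite-periodic selections. arXiv:2609.13957 (2026)
5. Amemiya, I, Ando, T: Convergence of random products of contractions in Hilbert space. Acta Sci. Math. (Szeged) 26, 239–244 (1965)
6. Borodin, PA, Kopecká, E: Convergence of remote projections onto convex sets. Pure Appl. Funct. Anal. 8, 1603–1620 (2023)
7. Deng, WQ: Fixed Point Theory Appl. 2012, Article 22 (2012)
8. Badea, C, Seifert, D: Ritt operators and convergence in the method of alternating projections. J. Approx. Theory 205, 133–148 (2016)
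9. Gohberg, IC, Krein, MG: Theory and Applications of Volterra Operators in Hilbert Space. American Mathematical Society, Providence (1970)
10. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. 57, 35–61 (2004)
11. Kopecká, E, Paszkiewicz, A: Strange products of projections. Israel J. Math. 219, 271–286 (2017)
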